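# A short proof of global linear convergence for HBNET-GIANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, self-contained proof of the theorem of Das, Schenato and Dey that the distributed heavy-ball Newton-type method HBNET-GIANT converges globally at the rate $\mathcal O(\rho(A)^t)$, for an explicit $4\times4$ matrix $A$. The matrix and the parameter range are unchanged, apart from one misprinted index. The proof uses one residual estimate, one comparison of the objective at an extrapolated point, and Perron's theorem. It also avoids a Euclidean contraction claim in the original argument, which we show to be false.

## I. Introduction

Gradient tracking lets the agents of a network minimize the average of their objectives with a constant step-size. Its usual analysis bounds a vector of errors by a nonnegative matrix recursion. This scheme was used by Qu and Li [3], and with heavy-ball momentum by Xin and Khan [4]. Network-GIANT [5] multiplies each tracked gradient by a local inverse Hessian, and HBNET-GIANT [1] adds momentum.

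The proof of the main theorem of [1] passes through a six-part lemma and five separately estimated terms. Its central step asserts that a preconditioned gradient step shrinks the distance to the minimizer by the factor $1-\eta/\kappa$, where $\eta$ is the step-size and $\kappa$ the condition number. That step applies the semidefinite order to a nonsymmetric product of matrices, and the assertion fails (§IV).

Function values are the known alternative to distances. Zhang, Liu, So and Ling [6] use the objective gap, with the normalization adopted below, for decentralized quasi-Newton methods. The closest work is the later paper [2] of Das, Schenato and Dey, which treats the method without momentum. It views the averaged update as a perturbed Newton step and uses the Lipschitz continuity of the square root of the gap, as we do. Its contraction factor is $\sqrt{1-2\eta/\kappa+\eta^2}>1-\eta/\kappa$, and two entries of its matrix carry an extra $\sqrt\kappa$. It therefore does not recover the rate of [1].

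The sharp one-step factor is also known. It is due to Taylor, Hendrickx and Glineur [7], who obtained it by performance estimation. Uschmajew and Vandereycken [8, Theorem 2.1] transferred it to variable metrics. We invoke neither result, because the case needed here has a direct proof of a few lines.

### Our contributions

- We obtain the sharp factor by evaluating the quadratic upper bound of the objective at a point just beyond the new iterate, on the ray from the minimizer. This needs no integrated Hessians, interpolation inequalities or change of metric.
- We derive all four error inequalities from one residual estimate. One Perron vector then gives both conclusions of the theorem. We keep the four-error format of [1], [4], since the rate in the theorem is defined through it.
- We settle the misprinted version of the hypotheses as well: under it $\rho(A)<1$ can fail, but the algorithm still converges linearly.

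### Organization

§II fixes the setting. The whole proof is in §III and the Appendix. §IV contains two counterexamples, which the proof does not use.

### Notations

Vectors carry the Euclidean norm, and inequalities between them are entrywise. We write $\|\cdot\|_2$ for the spectral norm and $\rho$ for the spectral radius. For a *stack* $Z\in\mathbb R^{n\times p}$ with rows $z_1,\dots,z_n$, put

$$\bar Z=\frac1n\sum_i z_i,\qquad \|Z\|^2=\frac1n\sum_i\|z_i\|^2 .$$

A vector is identified with the stack of its $n$ copies, which has the same norm. The maps $Z\mapsto\bar Z$ and $Z\mapsto Z-\bar Z$ are orthogonal projections, so neither increases the norm.

## II. Problem formulation

### A. Problem description

Agent $i$ holds a function $f_i:\mathbb R^p\to\mathbb R$. The $n$ agents communicate through a weight matrix $W=[w_{ij}]$ and seek the minimizer $x^*$ of $f=\frac1n\sum_i f_i$. We write $\Delta(x)=f(x)-f(x^*)$.

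### B. Standing assumptions

**Assumption 2.1 (Weights).** The matrix $W$ is doubly stochastic, and $\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$. We set $\bar\sigma=1-\sigma$ and $\phi=\|W-I\|_2$.

**Assumption 2.2 (Objectives).** Each $f_i$ is twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, where $\mu>0$ and $\kappa:=L/\mu>1$.

Thus $f$ satisfies the standard inequalities of smoothness and strong convexity [9, §2.1]. For all $x,z\in\mathbb R^p$ and $\theta\in[0,1]$,

$$\frac\mu2\|z-x\|^2\le\Delta(z)-\Delta(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2,\tag{1}$$

$$\Delta\big((1-\theta)z+\theta x^*\big)\le(1-\theta)\Big(\Delta(z)-\frac{\mu\theta}2\|z-x^*\|^2\Big).\tag{2}$$

## III. HBNET-GIANT and its analysis

### A. Key steps of HBNET-GIANT

Fix $\eta,\beta>0$. Let $\nabla F(X)$ be the stack with rows $\nabla f_i(x_i)$, so that $\nabla F$ is $L$-Lipschitz. With $Q_i(t)=\eta[\nabla^2f_i(x_i(t))]^{-1}$, the algorithm is

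$$\begin{aligned}
x_i(t+1)&=\textstyle\sum_jw_{ij}x_j(t)-Q_i(t)s_i(t)+\beta y_i(t),\\
S(t+1)&=WS(t)+\nabla F(X(t+1))-\nabla F(X(t)),\\
Y(t+1)&=X(t+1)-X(t).
\end{aligned}\tag{3}$$

It starts from an arbitrary $X(0)$, with $S(0)=\nabla F(X(0))$ and $Y(0)=0$.

### B. Features of HBNET-GIANT

The proof uses three properties of (3).

- **Mixing.** We have $\overline{WZ}=\bar Z$. Both $W-\frac1n\mathbf 1\mathbf 1^\top$ and $W-I$ annihilate constant stacks, so
$$\|WZ-\bar Z\|\le\sigma\|Z-\bar Z\|,\qquad\|WZ-Z\|\le\phi\|Z-\bar Z\|.\tag{4}$$

- **Gradient tracking.** Averaging the second line of (3) shows by induction that $\bar S$ is the mean of $\nabla F(X)$. Since $\nabla f(\bar X)$ is the mean of $\nabla F(\bar X)$,
$$\|S-\nabla f(\bar X)\|\le\|S-\bar S\|+L\|X-\bar X\|.\tag{5}$$

- **Second-order oracle.** Each $Q_i$, and hence their mean $\bar Q$, is a symmetric matrix $Q$ satisfying
$$\frac\eta LI\preceq Q\preceq\frac\eta\mu I.\tag{6}$$

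### C. Convergence of HBNET-GIANT

The consensus, tracking, optimization and momentum errors form the column vector

$$e=\big(\|X-\bar X\|,\ \|S-\bar S\|,\ \|\bar X-x^*\|,\ \|Y\|\big).$$

The error vector of [1] is $\sqrt n\,e$. Define

$$\psi(x)=\sqrt{2\Delta(x)/L},$$

and let $v$ be $e$ with its third entry replaced by $\psi(\bar X)$. By (1) at the base point $x^*$, we have $\psi(z)\le\|z-x^*\|\le\sqrt\kappa\,\psi(z)$. Hence

$$v\le e\le\sqrt\kappa\,v.\tag{7}$$

**Lemma 3.1.** Let Assumption 2.2 hold, let $0<\eta\le1/\kappa$, and let $Q$ be symmetric and satisfy (6). For all $x,r\in\mathbb R^p$:

- (3.1-a) $\|\nabla f(x)\|\le L\psi(x)$;
- (3.1-b) $\psi(x+r)\le\psi(x)+\|r\|$;
- (3.1-c) $\psi(x-Q\nabla f(x))\le(1-\eta/\kappa)\,\psi(x)$.

The Appendix derives the lemma from (1) and (2).

**Proposition 3.2.** Let Assumptions 2.1 and 2.2 hold, with $0<\eta\le1/\kappa$ and $\beta>0$. Then $v(t+1)\le Av(t)$ for all $t\ge0$, where

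$$A=\begin{pmatrix}
\sigma+\eta\kappa&\eta/\mu&\eta\kappa&\beta\\
L(\phi+\eta\kappa)&\sigma+\eta\kappa&L\eta\kappa&L\beta\\
\eta\kappa&\eta/\mu&1-\eta/\kappa&\beta\\
\phi+\eta\kappa&\eta/\mu&\eta\kappa&\beta
\end{pmatrix}$$

is the matrix of [1].

*Proof.* Omit the argument $t$, mark time $t+1$ by a superscript $+$, and let $g=\nabla f(\bar X)$. Write the first line of (3) as

$$X^+=WX+U,\qquad u_i=-Q_ig+r_i,\qquad r_i=Q_i(g-s_i)+\beta y_i.$$

By (5), (6) and (3.1-a),

$$\|R\|\le\eta\kappa v_1+\frac\eta\mu v_2+\beta v_4,\qquad\|U\|\le\|R\|+\eta\kappa v_3.\tag{8}$$

From (4) and the Lipschitz continuity of $\nabla F$,

$$v_1^+\le\sigma v_1+\|U\|,\qquad v_4^+\le\phi v_1+\|U\|,\qquad v_2^+\le\sigma v_2+Lv_4^+.$$

Since $\bar X^+=\bar X-\bar Qg+\bar R$, parts (3.1-b) and (3.1-c) give

$$v_3^+\le(1-\eta/\kappa)v_3+\|R\|.$$

Substituting (8) into these four inequalities gives $v^+\le Av$. ∎

We can now prove the main result, which is [1, Theorem 3.3].

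**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. Let $q\in\mathbb R^4$ have positive entries, put $\tilde q=\kappa(q_1+q_3)+q_2/\mu$, and suppose that

$$q_1<\min\Big\{\frac{\bar\sigma q_2}{L\phi},\ \frac{q_3}{\kappa^2}-\frac{q_2}{\mu\kappa},\ \frac{q_4}\phi\Big\},\tag{9}$$

$$0<\eta<\min\Big\{\frac1\kappa,\ \frac{\bar\sigma q_1}{\tilde q},\ \frac{\bar\sigma q_2-L\phi q_1}{L\tilde q},\ \frac{q_4-\phi q_1}{\tilde q}\Big\},\tag{10}$$

$$0<\beta q_4<\min\{m_1,m_2,m_3,m_4\},\tag{11}$$

where

$$\begin{aligned}
m_1&=\bar\sigma q_1-\eta\tilde q,& m_2&=\bar\sigma q_2/L-\phi q_1-\eta\tilde q,\\
m_3&=\eta\,(q_3/\kappa-\kappa q_1-q_2/\mu),\quad& m_4&=q_4-\phi q_1-\eta\tilde q.
\end{aligned}$$

Then $\rho(A)<1$, and $e(t)=\mathcal O(\rho(A)^t)$ for every $X(0)$.

*Proof.* Perron's theorem [10, Theorem 8.2.8] states that a square matrix with positive entries has a positive left eigenvector for its spectral radius. So there is $\pi>0$ with $\pi^\top A=\rho(A)\pi^\top$. Proposition 3.2 gives $\pi^\top v(t+1)\le\rho(A)\,\pi^\top v(t)$, and then (7) gives

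$$\pi^\top e(t)\le\sqrt\kappa\,\rho(A)^t\,\pi^\top e(0).\tag{12}$$

This proves the rate. Multiplying out $Aq$ and using (11),

$$q-Aq=\big(m_1-\beta q_4,\ L(m_2-\beta q_4),\ m_3-\beta q_4,\ m_4-\beta q_4\big)>0.$$

Hence $\rho(A)\,\pi^\top q=\pi^\top Aq<\pi^\top q$, so $\rho(A)<1$. ∎

**Remark 3.1.** Conditions (9)–(11) are [1, (20)–(21)], with the bounds on $\beta$ multiplied by $q_4$ and the constant $\bar q$ of that paper written as $L\tilde q$. One index is corrected. In $m_1$, the statement in [1] prints $\bar\sigma q_2$, whereas its proof [1, (24)] has $\bar\sigma q_1$. With the printed index, the assertion $\rho(A)<1$ is false (Example 4.2).

**Remark 3.2.** The other conclusions hold even with the printed index, because they do not need $m_1$. Estimate (12) used only $0<\eta\le1/\kappa$ and $\beta>0$.

For linear convergence, add the common vector $(\eta/L)g$ to every $u_i$. This leaves $U-\bar U$ unchanged, and $\|Q_i-(\eta/L)I\|_2\le\eta(\kappa-1)/L$ by (6). Therefore

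$$v_1^+\le\sigma v_1+\|U-\bar U\|\le\sigma v_1+\|R\|+\eta(\kappa-1)v_3.$$

So Proposition 3.2 holds for the positive matrix $A'$ obtained by subtracting $\eta$ from the $(1,3)$ entry of $A$. We have $\eta\tilde q<\bar\sigma q_1$ by (10), and $\beta q_4<m_3<\eta q_3$. Hence

$$(A'q)_1=\sigma q_1+\eta\tilde q+\beta q_4-\eta q_3<q_1.$$

The other rows are unchanged, so $A'q<q$. The Perron argument above now gives $e(t)=\mathcal O(\rho(A')^t)$ with $\rho(A')<1$.

**Remark 3.3.** The inverse Hessians enter only through (6). The theorem therefore holds for any symmetric preconditioners obeying these bounds, including delayed inverse Hessians.

## IV. Examples

Both examples have $n=2$ and $W=\frac12\mathbf 1\mathbf 1^\top$, so that $\sigma=0$ and $\phi=1$.

**Example 4.1 (The recursion fails for $e$).** Let

$$H_1=\begin{pmatrix}1&0\\0&16\end{pmatrix},\qquad H_2=\begin{pmatrix}40&40\\40&80\end{pmatrix},\qquad b=-\frac12\begin{pmatrix}39\\152\end{pmatrix},$$

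and $f_i(x)=\frac12x^\top H_ix-b^\top x$. Then $x^*=(1,-2)$. Start at $X(0)=0$. Both trackers equal $-b$, so $e(0)=(0,0,\|x^*\|,0)$.

With $P=\frac12(H_1^{-1}+H_2^{-1})$, we have $\bar X(1)=\eta Pb$ and $Px^*=(11/20,-1/10)$. Thus

$$\langle\bar X(1),x^*\rangle=\eta\langle b,Px^*\rangle=-25\eta/8<0,$$

and $e_3(1)>e_3(0)$ for every $\eta>0$. The inequality $e(1)\le Ae(0)$ of [1, Proposition 3.2] would require $e_3(1)\le(1-\eta/\kappa)e_3(0)$. So $v$ cannot be replaced by $e$ in our Proposition 3.2.

**Example 4.2 (The misprinted index).** Take $\mu=1$, $L=2$, $\eta=0.01$, $\beta=0.07$ and $q=(9,38,400,19)$, so that $\tilde q=856$. Conditions (9) and (10) reduce to $9<19$ and $0.01<9/856$. With $\bar\sigma q_2$ in $m_1$, condition (11) reads

$$1.33<\min\{29.44,\ 1.44,\ 1.44,\ 1.44\}.$$

All the printed hypotheses hold. However, $A$ fixes the vector $(10,40,400,20)$, so $\rho(A)\ge1$.

## V. Conclusion

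The convergence theorem for HBNET-GIANT holds with its original matrix and rate. Once optimality is measured by $\psi$, that matrix follows from the residual bound (8) and the two basic inequalities (1) and (2). The argument does not address whether momentum provably accelerates the method, a question raised in [1].

## Appendix: Proof of Lemma 3.1

Let $g=\nabla f(x)$. Minimizing over $z$ the two bounds on $\Delta(z)$ in (1) gives

$$2\mu\Delta(x)\le\|g\|^2\le2L\Delta(x).\tag{13}$$

The right inequality is (3.1-a). Combining it with the upper bound in (1) gives (3.1-b):

$$\psi(x+r)^2\le\psi(x)^2+\tfrac2L\langle g,r\rangle+\|r\|^2\le\big(\psi(x)+\|r\|\big)^2.$$

For (3.1-c), put $x^+=x-Qg$ and $\theta=\eta/\kappa\in(0,1)$. By (6) and $\eta\le1/\kappa$, we have $LI\preceq Q^{-1}\preceq(\mu/\theta)I$. By (6) and (13), we have $\frac12g^\top Qg\ge\theta\Delta(x)$. So for every $z$, the upper bound in (1) gives

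$$\begin{aligned}
\Delta(z)&\le\Delta(x)+\langle g,z-x\rangle+\tfrac12(z-x)^\top Q^{-1}(z-x)\\
&=\Delta(x)-\tfrac12g^\top Qg+\tfrac12(z-x^+)^\top Q^{-1}(z-x^+)\\
&\le(1-\theta)\Delta(x)+\frac\mu{2\theta}\|z-x^+\|^2.
\end{aligned}$$

Choose $z$ so that $x^+=(1-\theta)z+\theta x^*$. Then $z-x^+=\theta(z-x^*)$, so the last term equals $\frac{\mu\theta}2\|z-x^*\|^2$. This is exactly the term subtracted in (2). Therefore

$$\Delta(x^+)\le(1-\theta)\Big(\Delta(z)-\frac{\mu\theta}2\|z-x^*\|^2\Big)\le(1-\theta)^2\Delta(x).$$

Taking square roots proves (3.1-c). ∎

## References

[1] S. Das, L. Schenato and S. Dey, "HBNET-GIANT: A communication-efficient accelerated Newton-type fully distributed optimization algorithm," arXiv:2511.13584, 2025.

[2] S. Das, L. Schenato and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

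[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[4] R. Xin and U. A. Khan, "Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking," *IEEE Trans. Autom. Control*, vol. 65, no. 6, pp. 2627–2633, 2020.

[5] A. Maritan, G. Sharma, L. Schenato and S. Dey, "Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus," in *IEEE Globecom Workshops*, 2023.

[6] J. Zhang, H. Liu, A. M.-C. So and Q. Ling, "Variance-reduced stochastic quasi-Newton methods for decentralized learning: Part I," arXiv:2201.07699, 2022.

[7] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optim. Theory Appl.*, vol. 178, no. 2, pp. 455–476, 2018.

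[8] A. Uschmajew and B. Vandereycken, "A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions," arXiv:2106.08020, 2021.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
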